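\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\syn}{\mathrm{syn}}

\begin{document}

\title{\bf Diffusion-Driven Orthogonalization for High-Dimensional Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic data that imitate a sample also imitate the correlations that make variable selection hard. We show that a diffusion model of the predictors can instead remove them. We run the diffusion through each observed row and use the quadratic variation of its path to calibrate a Gaussian perturbation of a score statistic. The perturbed $p$-dimensional statistic is Gaussian up to a \emph{total variation} error of order $\sqrt{(\log p)/n}$. Hence $n$ observations with dependent, non-Gaussian predictors can be turned into synthetic data with an orthogonal design, even when $p\gg n$, and passed to any selector. Under the Lipschitz score condition of diffusion theory, and for an arbitrary response, the resulting $p$-values of all null variables are uniform, mutually independent, and independent of the others, up to that one error. No regression model, sparsity, or irrepresentable condition is needed. For linear models with a consistent pilot, the conversion applies to every nondegenerate predictor distribution with an error free of $p$, and a variant attains the Cram\'er--Rao covariance for all log-concave predictors. We also show that no fixed number of moments of the predictors determines whether such a conversion exists.
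\end{abstract}

\section{Introduction}

Generative models have made synthetic data a working tool of statistics. A generator is usually judged by how closely its output resembles real observations. Resemblance is the right goal when the data are meant for release. When they are meant for a statistical procedure, one may ask for something else: synthetic data that carry the same unknown parameter in a form the procedure can handle.

Diffusion models \citep{ho2020denoising}, including their tabular versions \citep{kotelnikov2023}, learn to denoise a vector at every noise level. A trained model therefore does more than draw new samples. It attaches to each \emph{observed} vector a martingale that leads from pure noise to that vector. This is the stochastic localization process of \citet{eldan2013}; see \citet{elalaoui2022} and \citet{montanari2023}. A model of the predictors can be pre-trained on unlabeled records, which are often far more plentiful than labeled ones.

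Variable selection, meanwhile, is best understood for orthogonal designs. There the lasso is coordinatewise thresholding, recovery thresholds are known exactly \citep{butucea2018}, and null $p$-values are independent \citep{benjamini1995}. With correlated predictors, the lasso needs the irrepresentable condition \citep{zhao2006}. Linear preconditioning and whitening restore orthogonality \citep{jia2015,li2021whiteout}, but they do so exactly only when $p\le n$ \citep{nouraie2026}. For $p>n$, debiasing gives asymptotically normal coordinates \citep{zhang2014,vandegeer2014}. For Gaussian rows with known covariance, \citet{javanmard2018} write the debiased lasso as a conditionally Gaussian vector of rank at most $n$ plus a remainder that is small in $\ell_\infty$. Central limit theorems for $p\gg n$ cover rectangles and related sets \citep{cck2017,cckk2026}, whereas the output of a general selector can depend on an arbitrary event.

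Other approaches resample. Stability selection \citep{meinshausen2010} votes over subsamples, and its error bound assumes that null variables are exchangeable. When the predictor distribution is known, the conditional randomization test gives a valid $p$-value for each variable but leaves their joint law unspecified, while knockoffs give independence for only one sign per variable \citep{candes2018}. Recently, \citet{wang2025} proposed voting over synthetic data sets drawn from a diffusion model and reported strong results for highly correlated predictors. Their consistency theorem, however, still assumes the irrepresentable condition, and they give no validity theorem for their $p$-values. Better fidelity does not remove that assumption, since a perfect generator reproduces the covariance that violates it. Their work thus raises the question of whether a diffusion model can provably free an off-the-shelf selector from correlation.

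In this paper, we answer yes, provided that the diffusion is run through the observed rows. Our main result, Theorem~\ref{thm:main}, is a Berry--Esseen bound over \emph{all} Borel sets of $\mathbb R^p$ that allows $\log p=o(n)$. It yields independent Gaussian test statistics for all null variables under an arbitrary response (Theorem~\ref{thm:free}), and an orthogonal version of a linear model under an arbitrary design (Theorem~\ref{thm:linear}). Because the approximation is in total variation, it passes unchanged through any selector and any number of synthetic replicates. The price is an accurate model of the predictors, as in the model-X framework, together with some added noise.

\section{Methodology}

\subsection{Variable Selection}

Let $(X_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,y)$, where $X\in\mathbb R^p$, $p\ge2$, has a finite nonsingular covariance $\Sigma$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

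We parametrize the diffusion by its signal-to-noise ratio. With $Z$ an independent standard Brownian motion, let
\[
Y_t=tX+Z_t,\qquad m_t=\E[X\mid Y_t],\qquad C_t=\Cov(X\mid Y_t).
\]
Then $Y_t/t$ is $X$ with noise of variance $1/t$ added, $m_t$ is the ideal denoiser, and $C_t$ is its Jacobian. A trained model supplies an approximation $f_t$ to $m_t$.

The method uses a scalar summary $r_i$ of the $i$th observation, such as a sign or a residual. It also uses $p\times p$ weight matrices $A_t$, specified in Section~\ref{sec:theory}. Both $f$ and $A$ may be any progressively measurable functionals of the path $Y$. For each row we simulate one path and compute
\[
\widehat U_i=\int_0^\infty A_{i,t}\,(dY_{i,t}-f_{i,t}\,dt),\qquad
Q_i=\int_0^\infty A_{i,t}A_{i,t}^T\,dt .
\]
The matrix $Q_i$ is the quadratic variation accumulated by $\widehat U_i$. We fix a matrix $H$ and add exactly the variance that the sample has left unused:
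\begin{equation}\label{eq:T}
T=\frac1{\sqrt n}\sum_{i=1}^n r_i\widehat U_i+\Bigl(H-\frac1n\sum_{i=1}^n r_i^2Q_i\Bigr)_+^{1/2}\zeta,\qquad \zeta\sim N(0,I_p).
\end{equation}
Here $(\cdot)_+$ is the positive part and $\zeta$ is independent of everything else. An offset $\widetilde\theta$ and a matrix $M$, by default $0$ and $I$, put $T$ on the scale of the parameter of interest. Algorithm~\ref{alg:select} then generates and aggregates orthogonal data sets. Its whitening step is the one that \citet{li2021whiteout} apply to least squares, and its vote is a signed version of that of \citet{wang2025}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Variable selection with orthogonalized synthetic data.}\label{alg:select}
\KwIn{Pairs $(X_i,r_i)$; denoiser $f$; weights $A$; $H$, $M$, $\widetilde\theta$; an odd number $B$.}
\KwOut{Selected set $\widehat S$.}
Compute $T$ by \eqref{eq:T}. Set $\widehat\theta=\widetilde\theta+MT/\sqrt n$, $\Omega=MHM^T$, and $h=\|\Omega\|$.\;
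\For{$b=1,\ldots,B$}{
Set $X_{\syn}=\sqrt n\,I_p$ and $y_{\syn}^{(b)}=\sqrt n\,\widehat\theta+(hI-\Omega)^{1/2}\zeta^{(b)}$, with fresh $\zeta^{(b)}\sim N(0,I_p)$.\;
Run a selector on $(X_{\syn},y_{\syn}^{(b)})$ to obtain coefficients $\widehat\theta^{(b)}$.\;
}
Set $\widehat\Pi_j=\max_{\pm}B^{-1}\sum_{b}1\{\pm\widehat\theta_j^{(b)}>0\}$.\;
\Return $\widehat S=\{j:\widehat\Pi_j>1/2\}$.
\end{algorithm}

\subsection{Inference}

Call variable $j$ \emph{null} if $y$ is independent of $X_j$ given the other predictors $X_{-j}$. To test these $p$ hypotheses, take one synthetic data set and put
\begin{equation}\label{eq:pval}
P_j=2\Phi\bigl(-|y^{(1)}_{\syn,j}|/\sqrt h\bigr),\qquad j=1,\ldots,p,
\end{equation}
where $\Phi$ is the standard normal distribution function. The variance $h$ is set by the analyst, so no standard error has to be estimated. We show below that these $p$-values can be given to any multiple testing procedure designed for independent nulls.

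\subsection{Knowledge Transfer}

The diffusion model describes $X$ alone. We regard it as pre-trained on separate data and hence as fixed. Its error is measured by
\[
\mathcal E=\Bigl\|\int_0^\infty\|f_t-m_t\|^2\,1\{A_t\ne0\}\,dt\Bigr\|_2^{1/2}.
\]
The mean of this integral is the excess denoising loss that training minimizes. Since $f$ and $A$ may be piecewise constant, and $A$ may vanish after a finite time, the definition also covers time discretization.

\subsection{Theoretical Guarantees}\label{sec:theory}

Let $U$ be the value of $\widehat U$ under the ideal denoiser $f=m$, and define
\[
a=\E[r\mid X],\qquad \theta=\E[rU],\qquad \Gamma=\E[r^2Q],\qquad D=\Cov(rU)-\Gamma .
\]

\begin{assumption}[Bounded Weights and Moments]\label{as:weights}
There is a deterministic function $k_t$ with $\|A_t\|\le k_t$ and $\int_0^\infty k_t^2\,dt\le\Lambda$. Moreover, $\|r\|_6\le K$.
\end{assumption}

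This assumption does not restrict how $r$ depends on $X$. Throughout, $C$ denotes a constant that depends only on $K$.

\begin{theorem}[Gaussian Approximation in Total Variation]\label{thm:main}
Suppose that Assumption~\ref{as:weights} holds and that $H\succeq\Gamma+2\alpha I$ for some $0<\alpha\le\Lambda$. Then
\[
\TV\bigl(T,\;N(\sqrt n\,\theta,\,H+D)\bigr)\le
C\Bigl\{\frac{(\Lambda/\alpha)^{3/2}}{\sqrt n}+\frac\Lambda\alpha\sqrt{\frac{\log p}{n}}
+\sqrt{\frac\Lambda\alpha}\;\mathcal E\,\bigl(1+\sqrt n\,\|a\|_2\bigr)\Bigr\}.
\]
The middle term can be omitted if $Q$ is deterministic. Furthermore,
\begin{equation}\label{eq:D}
\|\theta\|\le\sqrt\Lambda\,\|a\|_2,\qquad
\|D+\theta\theta^T\|_F\le\sqrt2\,\Lambda\,\bigl\{\operatorname{Var}\E[r^2\mid X]\bigr\}^{1/2}.
\end{equation}
\end{theorem}

It remains to choose the weights so that $\theta$ identifies the relevant variables. For a general response, we use the usual smoothness condition of diffusion theory.

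\begin{assumption}[Lipschitz Scores]\label{as:lip}
$X$ has a positive, twice continuously differentiable density $\pi_0$. For every $v\ge0$, the density $\pi_v$ of $X+N(0,vI)$ satisfies $\|\nabla^2\log\pi_v\|\le L/(1+v)$, where $L\ge1$.
\end{assumption}

After rescaling, this says that the score is $L$-Lipschitz along the Ornstein--Uhlenbeck forward process, as assumed by \citet{chen2023}. Let $\rho=-\nabla\log\pi_0$, and let $J=\E[\rho(X)\rho(X)^T]$ be the Fisher information matrix.

\begin{theorem}[Arbitrary Responses]\label{thm:free}
Suppose that Assumption~\ref{as:lip} holds. Let the law of $y$ given $X$ be arbitrary, and let $r=g(y)$ for a fixed function $g$ with values $\pm1$. Take $f=m$, $A_t=I-tC_t$, and $H=J+2\alpha I$ with $0<\alpha\le1$. Then $U=\rho(X)$, $\theta_j=0$ for every null $j$, and
\[
\TV\bigl(T,\;N(\sqrt n\,\theta,\,H-\theta\theta^T)\bigr)\le
C\Bigl\{\frac{L^3}{\alpha^{3/2}\sqrt n}+\frac{L^2}{\alpha}\sqrt{\frac{\log p}{n}}\Bigr\}.
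\]
\end{theorem}

Here the first term of \eqref{eq:T} is the classical average derivative statistic of \citet{stoker1986}, used in high dimensions by \citet{yang2017}. For fixed $L$ and $\log p=o(n)$, we may let $\alpha\to0$ slowly, so the perturbation adds a vanishing amount of variance. The correction $\theta\theta^T$ is zero in every null row and column.

For linear models, no smoothness is needed. Suppose that
\[
y=X^T\beta+\epsilon,\qquad \E[\epsilon\mid X]=0,\qquad \E[\epsilon^2\mid X]=\sigma^2,\qquad \|\epsilon\|_6\le K\sigma,
\]
with $\sigma$ known. Let $\widetilde\theta$ be a pilot estimate from separate data, regarded as fixed. Put
\[
r=\frac{y-X^T\widetilde\theta}{\sigma},\qquad
\eta=\frac{\|X^T(\beta-\widetilde\theta)\|_6}{\sigma},\qquad
\mu_t=\lambda_{\min}(\E C_t),\qquad \kappa^2=\int_0^\infty\mu_t^2\,dt .
\]
The number $\mu_t$ is the denoising error in the easiest direction. We always have $0<\kappa^2\le\lambda_{\min}(\Sigma)$, and Proposition~\ref{prop:kappa} gives lower bounds that do not depend on $p$.

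\begin{theorem}[Linear Models with Arbitrary Designs]\label{thm:linear}
Let $f=m$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] Take $A_t=\kappa^{-2}\mu_t^2(\E C_t)^{-1}$, $H=(1+3\gamma)\kappa^{-2}I$, and $M=\sigma I$. For every law of $X$ and every $p$,
\[
\TV\Bigl(\widehat\theta,\;N\Bigl(\beta,\frac{(1+3\gamma)\sigma^2}{n\kappa^2}I\Bigr)\Bigr)\le C\Bigl\{\frac{\eta^2}{\gamma}+\frac1{\gamma^{3/2}\sqrt n}\Bigr\}.
\]
\item[(b)] Let $X$ be log-concave and $\ell=\log(np)$. Run the diffusion on $\Sigma^{-1/2}(X-\E X)$, with the weights \eqref{eq:lcweights}, $H=(1+3\gamma)I$, and $M=\sigma\Sigma^{-1/2}$. Then
\[
\TV\Bigl(\widehat\theta,\;N\Bigl(\beta,\frac{(1+3\gamma)\sigma^2}{n}\Sigma^{-1}\Bigr)\Bigr)\le C\Bigl\{\frac{\ell^2\eta^2}{\gamma}+\frac{\ell^3}{\gamma^{3/2}\sqrt n}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Part (a) needs only a consistent pilot, at any rate. A pilot with the usual sparse rate $\eta^2=O_P(s\log p/n_0)$ from $n_0$ rows, where $s$ is the number of nonzero coefficients, can therefore be fitted to a vanishing fraction of the sample whenever $s\log p=o(n)$. Part (b) produces, for $p\gg n$, an estimator with nearly the entire law that least squares would have under Gaussian noise and the Gram matrix $n\Sigma$.

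In the next result, $\Delta$ is the error bound in Theorem~\ref{thm:free} or~\ref{thm:linear}, and $\theta^*$ is the corresponding target, $\theta$ or $\beta$. Let $S=\operatorname{supp}(\theta^*)$, $s=|S|$, and $\omega=\max_j\Omega_{jj}$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For every selector and every $B$, replacing $\widehat\theta$ by its Gaussian approximation changes the law of the output of Algorithm~\ref{alg:select} by at most $\Delta$ in total variation.
\item[(b)] The vector \eqref{eq:pval} is within $\Delta$ in total variation of a vector whose entries outside $S$ are uniform, mutually independent, and independent of those in $S$. In particular, the Benjamini--Hochberg procedure at level $q$ has false discovery rate at most $q+\Delta$.
\item[(c)] Fix $c>0$ and use the lasso, minimizing $\|y_{\syn}^{(b)}-X_{\syn}z\|^2/(2n)+\lambda\sum_j|z_j|$ with $\lambda=(1+c/2)\sqrt{2\omega\log p/n}$. Suppose that $p\to\infty$, $\Delta\to0$, $B\omega/h\to\infty$, $s\ge1$, and
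\[
\min_{j\in S}|\theta^*_j|\ge(1+c)\sqrt{\omega/n}\,\bigl(\sqrt{2\log p}+\sqrt{2\log s}\bigr).
\]
Then $\Prob(\widehat S=S)\to1$.
\end{enumerate}
\end{corollary}

Part (c) identifies the gain from aggregation. One replicate has noise variance $h$, the largest eigenvalue of $\Omega$. The vote operates at $\omega$, its largest diagonal entry, which can be smaller by a factor as large as $p$. Coordinatewise conclusions such as (c) can also be reached by concentration inequalities. The main content of the corollary lies in (a) and (b).

Theorems~\ref{thm:free} and~\ref{thm:linear} are stated for an ideal model, but Theorem~\ref{thm:main} covers trained ones. Suppose that trained weights $A'$ also satisfy Assumption~\ref{as:weights}, and let $\mathcal E'=(\E\int\|A'_t-A_t\|^2dt)^{1/2}$. By the It\^o isometry, $\theta$ moves by at most $\mathcal E'\|a\|_2$, and $\E Q$ moves by at most $2\sqrt\Lambda\,\mathcal E'$. For fixed $L$ and $\alpha$, the distance in Theorem~\ref{thm:free} thus still vanishes if $\log p=o(n)$ and $\mathcal E+\mathcal E'=o(n^{-1/2})$. In the linear model $\|a\|_2\le\eta$, so the factor $\sqrt n$ multiplies only the product of the training error and the pilot error.

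The proofs are in the Appendix. The closest technique is that of \citet{emz2020}, who prove central limit theorems by embedding each summand in a localization martingale. Their Wasserstein and entropy bounds grow polynomially with $p$. Completing a quadratic variation to a constant, and running Lindeberg's argument with Gaussian smoothing, are classical devices; see \citet{bolthausen1982}. We add two things. First, the completion is made part of the statistic, so the quadratic variation has to concentrate only in operator norm. Second, the multiplier $r$ depends on the endpoint of the path, which destroys the martingale property. We handle this by a power series in the multiplier, whose coefficients are iterated integrals with bounds free of $p$.

\section{Case Studies}

This section examines the scope of the theory through analytical examples. We report no numerical experiments.

\subsection{Logistic Regression}

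Assumption~\ref{as:lip} does not require log-concavity, but it holds for every smooth log-concave density with an $L$-Lipschitz score, $L\geq1$. Indeed, the Brascamp--Lieb and Cram\'er--Rao inequalities give $(L+t)^{-1}I\preceq C_t\preceq t^{-1}I$, and \eqref{eq:tweedie} applies. No upper bound on $\Sigma$ is involved, so strong common factors are allowed.

For logistic regression with $y\in\{0,1\}$, take $r=2y-1$. Then $a=\tanh(X^T\beta/2)$, and integration by parts gives
\[
\theta=\E[a\,\rho(X)]=\tfrac12\E[\operatorname{sech}^2(X^T\beta/2)]\,\beta .
\]
The synthetic data thus have an orthogonal design and coefficients proportional to $\beta$. If the logistic model is wrong, the null $p$-values remain valid.

\subsection{Multimodal and Discrete Predictors}

\begin{proposition}\label{prop:kappa}
(a) If $X$ has a weakly differentiable density with finite Fisher information $J$, then $\kappa^2\ge1/\|J\|$. For Gaussian $X$, $\kappa^2=\lambda_{\min}(\Sigma)$.

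(b) Let $X\in\{-1,1\}^p$ be a Markov random field on a graph of maximum degree $d$, with $\Prob(X_j=\pm1\mid X_{-j})\ge c_0$. Then $\kappa\ge c_0e^{-4}/(d+1)$.
\end{proposition}

Adding $N(0,vI)$ to any independent vector gives $J\preceq I/v$. Part (a) therefore covers arbitrary mixtures and nonlinear factor models with idiosyncratic Gaussian noise. Part (b) needs no decay of correlations.

\subsection{The Role of the Diffusion Model}

The random covariance in \eqref{eq:T} cannot be replaced by its mean. In Theorem~\ref{thm:free}, let $r\equiv1$, and let $X$ have independent coordinates from one fixed law with $\E\rho_1(X)^3\ne0$. After the replacement, $\sum_jT_j^3$ has mean of order $p/\sqrt n$ and standard deviation of order $\sqrt p$. Under the Gaussian limit it has mean zero and standard deviation of the same order. The total variation distance then tends to one as soon as $p/n\to\infty$.

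More fundamentally, no method can guarantee the conversion from moment conditions of fixed order.

\begin{theorem}[Moments Do Not Suffice]\label{thm:lower}
Fix an integer $d\ge2$, let $\epsilon\sim N(0,1)$ be independent of $X$, and let $p/(n\log p)\to\infty$. There are laws of $X$ on $\{-1,1\}^p$, with the same moments up to order $d$ as independent uniform signs, for which the following holds. For every $c>0$, no sequence of randomized estimators $\widehat\beta$, even with knowledge of the law of $X$, satisfies
\[
\max_{\beta\in\{0,\,e_1/\sqrt n,\,\ldots,\,e_p/\sqrt n\}}\TV\bigl(\widehat\beta,\;N(\beta,I/(cn))\bigr)\to0 .
\]
\end{theorem}

For independent signs, Theorem~\ref{thm:linear}(a) with $\widetilde\theta=0$ provides such estimators as $n\to\infty$. The two designs have the same low-order moments, and it is the denoising error $\kappa$ that tells them apart.

\section{Discussion}

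We have shown that a diffusion model of the predictors can turn a correlated, non-Gaussian selection problem with $p\gg n$ into an orthogonal Gaussian one. The approximation covers all events at once, so each selector or testing procedure needs to be analyzed only in the Gaussian model. This gives the resample-aggregate idea of \citet{wang2025} a form in which the irrepresentable condition is unnecessary and inference is justified.

Several limitations remain. The model of the predictors must be accurate, and we do not claim that it can be learned from the same $n\ll p$ rows. Unlike knockoffs, our tests are valid only up to the stated error. Theorem~\ref{thm:free} has power only against variables with $\theta_j\ne0$, so it can miss purely symmetric effects and interactions. Vector-valued summaries and higher-order scores are natural ways to reach these. It would also be useful to know whether bounded Fisher information, which suffices for linear models, suffices for arbitrary responses.

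\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

\section{Proof of Theorem~\ref{thm:main}}

We replace the rows one at a time, keeping track of both the partial sum and the unused variance. Two auxiliary lemmas are proved at the end of this section.

\subsection*{Model and notation}

We use the following standard facts \citep{eldan2013,elalaoui2022}. The innovation $W_t=Y_t-\int_0^tm_v\,dv$ is a Brownian motion in the filtration of $Y$, and
\begin{equation}\label{eq:filter}
dm_t=C_t\,dW_t,\qquad X-\E X=\int_0^\infty C_t\,dW_t,\qquad \E\int_0^\infty C_t^2\,dt=\Sigma .
\end{equation}
Thus $U=\int_0^\infty A_t\,dW_t$ and $Q\preceq\Lambda I$. Write $U(t)$ and $Q(t)$ for the integrals up to time $t$. Given $X$, the path $Y$ is independent of $r$.

Define symmetric $k$-tensors $\mathsf h_k(x,Q)$ by
\begin{equation}\label{eq:gen}
\exp\bigl(z^Tx-\tfrac12z^TQz\bigr)=\sum_{k\ge0}\langle \mathsf h_k(x,Q),z^{\otimes k}\rangle .
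\end{equation}
In particular, $\mathsf h_0=1$, $\mathsf h_1=x$, and $\mathsf h_2=(xx^T-Q)/2$. Fix a measurable $\varphi:\mathbb R^p\to[0,1]$, and for $V\succ0$ let
\[
\Psi(x,V)=\E\,\varphi(x+V^{1/2}\zeta).
\]
This function is smooth. By the heat equation, its derivative in $V$ along a symmetric matrix $F$ is $\frac12\langle F,\nabla^2\Psi\rangle$, where $\nabla$ acts on $x$. Finally, put
\[
u=\sqrt{\Lambda/(n\alpha)},\qquad \tau=1/(4u).
\]
Since $\alpha\le\Lambda$, we have $nu^3=(\Lambda/\alpha)^{3/2}/\sqrt n\ge u$. We may therefore assume that $u$ is below any given constant depending on $K$, as the total variation bound is otherwise trivial.

\subsection*{Step 1: Bounding the mean and the covariance correction}

For a unit vector $z$, $|z^T\theta|=|\E[a\,z^TU]|\le\sqrt\Lambda\|a\|_2$. Also,
\[
D+\theta\theta^T=\E[r^2(UU^T-Q)]=2\,\E\bigl[\E[r^2\mid X]\,\mathsf h_2(U,Q)\bigr].
\]
By Lemma~\ref{lem:chaos}, for symmetric $F$ with $\|F\|_F=1$, the variable $2\langle F,\mathsf h_2(U,Q)\rangle$ has mean zero and variance at most $2\Lambda^2$. The Cauchy--Schwarz inequality gives \eqref{eq:D}. In particular,
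\begin{equation}\label{eq:crude}
\|\theta\|\le K\sqrt\Lambda,\qquad \|D\|_F\le3K^2\Lambda .
\end{equation}

\subsection*{Step 2: Expanding the effect of one row}

Fix $x$ and $V\succeq(\alpha/2)I$, and consider the random function
\[
g(w)=\Psi(x+wU,\;V-w^2Q).
\]
For complex $w$ with $|w|^2\Lambda<\alpha/2$, the matrix $V-w^2Q$ has a positive definite real part. The Gaussian integral defining $\Psi$ then extends $g$ holomorphically to this disc, for each realization of $(U,Q)$. By the heat equation, the Taylor series of $g$ at zero is obtained by applying the formal series $\exp(wU^T\nabla-\frac12w^2\langle Q,\nabla^2\rangle)$ to $\Psi$. Hence, throughout the disc,
\[
g(w)=\sum_{k\ge0}c_kw^k,\qquad c_k=\langle\nabla^k\Psi(x,V),\mathsf h_k(U,Q)\rangle .
\]
Lemmas~\ref{lem:chaos} and~\ref{lem:smooth} give the key estimate
\begin{equation}\label{eq:ck}
\|c_k\|_2\le(2\Lambda/\alpha)^{k/2},\qquad\text{that is,}\qquad n^{-k/2}\|c_k\|_2\le(\sqrt2\,u)^k .
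\end{equation}

The expansion holds pathwise, so we may substitute $w=r/\sqrt n$ even though $r$ depends on $(U,Q)$. On $\{|r|\le\tau\}$ we have $w^2\Lambda\le\alpha/16$, which is inside the disc. Let $\mathcal A_k=\{|r|\le\tau\}$ for $k\ge3$ and $\mathcal A_k=\{|r|>\tau\}$ for $k\le2$. In both cases $|r|^k\le\tau^{k-3}|r|^3$ on $\mathcal A_k$. By \eqref{eq:ck} and Cauchy--Schwarz,
\[
\sum_{k\ge0}n^{-k/2}\,\E\bigl[|r^kc_k|\,1_{\mathcal A_k}\bigr]\le K^3\tau^{-3}\sum_{k\ge0}(\sqrt2/4)^k\le Cu^3 .
\]
The terms with $k\le2$ have expectations given by Step 1. We obtain
\begin{equation}\label{eq:real}
\E\bigl[g(r/\sqrt n)\,1\{|r|\le\tau\}\bigr]
=\Psi+\frac{\theta^T\nabla\Psi}{\sqrt n}+\frac{\langle D+\theta\theta^T,\nabla^2\Psi\rangle}{2n}+O(u^3),
\end{equation}
where $\Psi$ and its derivatives are evaluated at $(x,V)$, and the implied constant depends only on $K$.

\subsection*{Step 3: Expanding its deterministic replacement}

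Suppose also that $V+D/n\succeq(\alpha/2)I$. Let $g_0(w)=\Psi(x+w\theta,V+w^2D)$ for $0\le w\le n^{-1/2}$. By convexity, $V+w^2D\succeq(\alpha/2)I$ on this range. With $\mathcal L=\theta^T\nabla+w\langle D,\nabla^2\rangle$,
\[
g_0'=\mathcal L\Psi,\qquad g_0''=(\mathcal L^2+\langle D,\nabla^2\rangle)\Psi,\qquad
g_0'''=(\mathcal L^3+3\mathcal L\langle D,\nabla^2\rangle)\Psi .
\]
Each term of $g_0'''$ pairs some $\nabla^k\Psi$, $k\le6$, with a tensor product of copies of $\theta$ and $D$. By Lemma~\ref{lem:smooth} and \eqref{eq:crude}, each copy of $\theta$ contributes at most $C\sqrt{\Lambda/\alpha}$, and each copy of $D$ at most $C\Lambda/\alpha$. Since $w\Lambda/\alpha\le u\sqrt{\Lambda/\alpha}$, it follows that $|g_0'''|\le C(\Lambda/\alpha)^{3/2}$. The second-order Taylor polynomial of $g_0$, evaluated at $n^{-1/2}$, is the main term of \eqref{eq:real}. Therefore
\begin{equation}\label{eq:onestep}
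\Bigl|\E\Bigl[\Psi\Bigl(x+\frac{rU}{\sqrt n},V-\frac{r^2Q}n\Bigr)1\{|r|\le\tau\}\Bigr]
-\Psi\Bigl(x+\frac\theta{\sqrt n},V+\frac Dn\Bigr)\Bigr|\le Cu^3 .
\end{equation}

\subsection*{Step 4: Replacing all rows}

For $0\le i\le n$, define
\[
x_i=\frac{\sum_{l\le i}r_lU_l+(n-i)\theta}{\sqrt n},\qquad
V_i=H-\frac1n\sum_{l\le i}r_l^2Q_l+\frac{n-i}nD,\qquad
G_i=\frac1n\sum_{l\le i}(r_l^2Q_l-\Gamma).
\]
Let $\nu$ be the first $i\ge1$ with $\|G_i\|>\alpha$ or $|r_i|>\tau$, and let $\nu=\infty$ if there is none. Since $D\succeq-\Gamma$,
\[
V_i\succeq H-\Gamma-G_i\succeq\alpha I\qquad\text{for } i<\nu .
\]
Put $F_i=\Psi(x_i,V_i)$ if $i<\nu$, and $F_i=0$ otherwise.

Condition on the first $i-1$ rows and their paths, and work on $\{\nu\ge i\}$. Apply \eqref{eq:onestep} with $x=x_{i-1}-\theta/\sqrt n$ and $V=V_{i-1}-D/n$. This is allowed because $\|D\|/n\le3K^2u^2\alpha\le\alpha/2$. The random variable inside the expectation in \eqref{eq:onestep} lies in $[0,1]$ and equals $F_i$ unless $\nu=i$. On $\{\nu<i\}$, both $F_i$ and $F_{i-1}$ vanish. Thus $|\E F_i-\E F_{i-1}|\le Cu^3+\Prob(\nu=i)$, and summing gives
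\begin{equation}\label{eq:tele}
\bigl|\E F_n-\Psi(\sqrt n\,\theta,H+D)\bigr|\le Cnu^3+\Prob(\nu\le n).
\end{equation}

By Markov's inequality, $\Prob(\max_i|r_i|>\tau)\le Cnu^3$. The sequence $\|G_i\|$ is a submartingale, so $\Prob(\max_i\|G_i\|>\alpha)\le\E\|G_n\|/\alpha$. For fixed symmetric $p\times p$ matrices $N_i$ and independent uniform signs $\xi_i$,
\[
\E\Bigl\|\sum_i\xi_iN_i\Bigr\|\le\Bigl\{2\log(2p)\,\Bigl\|\sum_iN_i^2\Bigr\|\Bigr\}^{1/2}
\]
\citep[Theorem 4.1.1]{tropp2015}. Symmetrization and $\|Q_i\|\le\Lambda$ now give $\E\|G_n\|\le2K^2\Lambda\sqrt{2\log(2p)/n}$. Hence
\begin{equation}\label{eq:nu}
\Prob(\nu\le n)\le Cnu^3+C(\Lambda/\alpha)\sqrt{(\log p)/n}.
\end{equation}
If $Q$ is deterministic, then $G_n$ is a scalar multiple of $Q$ and $\E\|G_n\|\le K^2\Lambda/\sqrt n$. In that case $\Prob(\nu\le n)\le Cnu^3$.

\subsection*{Step 5: Accounting for training error and concluding}

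The first term of \eqref{eq:T} is $x_n+R$, where $R=n^{-1/2}\sum_ir_i(\widehat U_i-U_i)$. Since $\widehat U-U=\int A_t(m_t-f_t)\,dt$, Cauchy--Schwarz gives $\E\|\widehat U-U\|^4\le\Lambda^2\mathcal E^4$. Separating the mean from the fluctuation,
\[
\E\|R\|\le\bigl\{\E\,r^2\|\widehat U-U\|^2\bigr\}^{1/2}+\sqrt n\,\bigl\|\E[a(\widehat U-U)]\bigr\|
\le\sqrt\Lambda\,\mathcal E\,(K+\sqrt n\|a\|_2).
\]
On $\{\nu>n\}$, the mean of $\varphi(T)$ given the rows and paths is $\Psi(x_n+R,V_n)$. By Lemma~\ref{lem:smooth} with $k=1$, this is within $\|R\|/\sqrt\alpha$ of $F_n$. So
\[
|\E\varphi(T)-\E F_n|\le\Prob(\nu\le n)+\E\|R\|/\sqrt\alpha .
\]
Combining this with \eqref{eq:tele} and \eqref{eq:nu}, and taking the supremum over $\varphi$, proves the theorem. $\blacksquare$

\begin{lemma}\label{lem:chaos}
For $k\ge1$ and every symmetric $k$-tensor $F$, the variable $\langle F,\mathsf h_k(U,Q)\rangle$ has mean zero and second moment at most $\Lambda^k\|F\|_F^2/k!$.
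\end{lemma}

\noindent\underline{Proof}: Let $I_t(F)=\langle F,\mathsf h_k(U(t),Q(t))\rangle$, and let $F^{j}$ be the $(k-1)$-tensor obtained by fixing one index of $F$ at $j$. Differentiating \eqref{eq:gen} shows that $\partial_{x_j}\langle F,\mathsf h_k\rangle=\langle F^j,\mathsf h_{k-1}\rangle$, and that the derivative of $\mathsf h_k$ in $Q$ along a symmetric $N$ is $-\frac12\langle N,\nabla^2\rangle\mathsf h_k$. The drift in It\^o's formula therefore cancels, leaving
\[
I_t(F)=\sum_j\int_0^tI_v(F^j)\,d\bigl(e_j^TU(v)\bigr).
\]
Let $\Lambda_t$ be the integral over $[0,t]$ of the squared envelope in Assumption~\ref{as:weights}. The It\^o isometry gives
\[
\E I_t(F)^2\le\int_0^t\sum_j\E I_v(F^j)^2\,d\Lambda_v .
\]
Since $\sum_j\|F^j\|_F^2=\|F\|_F^2$, induction from $k=0$ yields $\E I_t(F)^2\le\Lambda_t^k\|F\|_F^2/k!$. Thus $I_t(F)$ is an $L^2$-bounded martingale started at zero. Let $t\to\infty$. $\blacksquare$

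\begin{lemma}\label{lem:smooth}
If $V\succeq vI$ with $v>0$, then $\|\nabla^k\Psi(x,V)\|_F^2\le k!\,v^{-k}$ for all $x$ and $k$.
\end{lemma}

\noindent\underline{Proof}: Write $\Psi(x,V)=\E\varphi_1(x+\sqrt v\zeta)$, where $\varphi_1\in[0,1]$ is the convolution of $\varphi$ with $N(0,V-vI)$. Parseval's identity for the Hermite expansion of $\varphi_1(x+\sqrt v\,\cdot)$ reads
\[
\sum_{k\ge0}\frac{v^k}{k!}\|\nabla^k\Psi(x,V)\|_F^2=\E\varphi_1(x+\sqrt v\zeta)^2\le1 .\qquad\blacksquare
\]

\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:free}}

Given $Y_t$, the density of $X$ is proportional to $\pi_0(x)\exp(Y_t^Tx-t\|x\|^2/2)$. Integration by parts and differentiation in $Y_t$ give Tweedie's identities
\begin{equation}\label{eq:tweedie}
\E[\rho(X)\mid Y_t]=Y_t-tm_t=-\nabla\log\pi_{1/t}(Y_t/t),\qquad
I-tC_t=-t^{-1}\nabla^2\log\pi_{1/t}(Y_t/t).
\end{equation}
So $\|A_t\|\le L/(1+t)$, and Assumption~\ref{as:weights} holds with $\Lambda=L^2$ and $K=1$. By \eqref{eq:filter}, $d(Y_t-tm_t)=A_t\,dW_t$, whence $U(t)=\E[\rho(X)\mid Y_t]$. The function $\rho$ is Lipschitz, so $\rho(X)\in L^2$. Since $Y_t/t\to X$, martingale convergence gives $U=\rho(X)$.

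Because $r^2=1$, we have $\Gamma=\E Q=\E[UU^T]=J$ and $D=-\theta\theta^T$. Theorem~\ref{thm:main} gives the bound. Finally, $\E[\rho_j(X)\mid X_{-j}]=0$, since $\partial_j\pi_0$ integrates to zero in $x_j$. If $j$ is null, then $a$ is a function of $X_{-j}$, so $\theta_j=\E[a\rho_j(X)]=0$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $\delta=\beta-\widetilde\theta$, so that $a=X^T\delta/\sigma$ and $\E[r^2\mid X]=1+a^2$. We may assume $\eta^2\le\gamma$, since the bounds are otherwise trivial. Then $\|r\|_6\le K+1$, and for weights satisfying Assumption~\ref{as:weights}, \eqref{eq:D} gives
\begin{equation}\label{eq:lin}
\Gamma\preceq\E Q+\Lambda\eta^2I,\qquad \|D\|_F\le3\Lambda\eta^2 .
\end{equation}
We also use the bound $\TV(N(0,H+D),N(0,H))\le\frac32\|H^{-1/2}DH^{-1/2}\|_F$ of \citet{devroye2018}.

\emph{Part (a).} The posterior and prior laws of $X$ are mutually absolutely continuous, so $\E C_t\succ0$ and $\kappa>0$. For a unit vector $z$, $\mu_t^2\le\|\E C_tz\|^2\le\E\|C_tz\|^2$. Hence $\kappa^2\le z^T\Sigma z$ by \eqref{eq:filter}.

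The weights are deterministic, with $\|A_t\|=\mu_t/\kappa^2$, so we may take $\Lambda=\kappa^{-2}$. By \eqref{eq:filter} and the It\^o isometry,
\[
\E[UX^T]=\int_0^\infty A_t\,\E C_t\,dt=I .
\]
Thus $\theta=\delta/\sigma$. By \eqref{eq:lin}, $\Gamma\preceq(1+\gamma)\Lambda I$. Theorem~\ref{thm:main} applies with $\alpha=\gamma\Lambda$ and deterministic $Q$, and gives the error $C\gamma^{-3/2}n^{-1/2}$. Dropping $D$ costs $C\eta^2$. The claim follows from $\widehat\theta=\widetilde\theta+\sigma T/\sqrt n$.

\emph{Part (b).} The vector $X^\circ=\Sigma^{-1/2}(X-\E X)$ is isotropic and log-concave. Let $C_t$ now refer to $X^\circ$. The Brascamp--Lieb inequality gives $\|C_t\|\le1/t$. By \citet[Theorem 61]{klartag2024}, there is a universal $C_*$ such that
\[
\Prob\Bigl(\sup_{v\le t}\|C_v\|\ge2\Bigr)\le e^{-1/(C_*t)}\qquad\text{for } t\le1/(C_*\log^2p).
\]
Put $t_0=1/(C_*\ell^2)$ and
\begin{equation}\label{eq:lcweights}
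A_t=C_t\,1\{\|C_t\|\le k_t\},\qquad k_t=2\ \text{ for } t\le t_0,\qquad k_t=1/t\ \text{ for } t>t_0 .
\end{equation}
Then $\Lambda=4t_0+1/t_0$ lies in $[4,C\ell^2]$, $\E Q\preceq I$, and $\Prob(U\ne X^\circ)\le e^{-\ell^2}$. For a unit vector $z$, the It\^o isometry gives $\|z^T(U-X^\circ)\|_2\le1$. Since $\E[aX^\circ]=\Sigma^{1/2}\delta/\sigma$, H\"older's inequality with exponents $6,2,3$ yields
\[
\sqrt n\,\|\theta-\Sigma^{1/2}\delta/\sigma\|\le\sqrt n\,e^{-\ell^2/3}\le C/\sqrt n .
\]
We may assume $\Lambda\eta^2\le\gamma$. Then $\Gamma\preceq(1+\gamma)I$, and Theorem~\ref{thm:main} with $\alpha=\gamma$ gives the error $C\ell^3\gamma^{-3/2}n^{-1/2}$. Dropping $D$ costs $C\ell^2\eta^2$, and replacing $\theta$ by $\Sigma^{1/2}\delta/\sigma$ costs $C/\sqrt n$. $\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

Part (a) holds because all $B$ replicates are obtained from $\widehat\theta$ by one Markov kernel. In the rest of the proof we take $\widehat\theta$ to be exactly Gaussian, at a cost of $\Delta$.

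The vector $y_{\syn}^{(1)}$ then has mean $\sqrt n\theta^*$ and covariance $hI$ or $hI-\theta^*\theta^{*T}$. In either case its entries outside $S$ are independent $N(0,h)$ variables, independent of the rest. The false discovery rate is at most $q$ under this law \citep{benjamini1995}, and the false discovery proportion lies in $[0,1]$. This proves (b).

For (c), the lasso soft-thresholds $y_{\syn}^{(b)}/\sqrt n$ at $\lambda$. So $j\in\widehat S$ exactly when $|\sqrt n\widehat\theta_j+\xi_j|>\sqrt n\lambda$, where $\xi_j$ is the median of $B$ independent centered normal variables with variance at most $h$. Chernoff's bound gives
\[
\Prob(|\xi_j|>x\sqrt h)\le2\{4\Phi(x)\Phi(-x)\}^{B/2}\le2e^{-Bx^2/4}.
\]
The last step holds because $1-4\Phi(x)\Phi(-x)$ is the Gaussian measure of $[-x,x]^2$, which contains the disc of radius $x$. With probability at least $1-2/p$, therefore,
\[
\max_j|\xi_j|\le\sqrt{8h\log p/B}=o(\sqrt{\omega\log p}).
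\]
The errors $\sqrt n(\widehat\theta_j-\theta^*_j)$ are centered normal with variance at most $\omega$. By union bounds, with probability tending to one, they are at most $\sqrt{2\omega\log p}$ in absolute value outside $S$, and at most $\sqrt\omega\{\sqrt{2\log s}+(c/4)\sqrt{2\log p}\}$ on $S$. On these events $\widehat S=S$ for large $p$. $\blacksquare$

\subsection{Proof of Proposition~\ref{prop:kappa}}

Let $z$ be a unit vector.

(a) This is the van Trees argument. The negative gradient in $x$ of the joint log-density of $(X,Y_t)$ is $\rho(X)-Z_t$. Integration by parts gives $\E[z^T(X-m_t)\,z^T(\rho(X)-Z_t)]=1$. By Cauchy--Schwarz, $z^T\E C_tz\ge1/(z^TJz+t)$. Thus $\mu_t\ge1/(\|J\|+t)$ and $\kappa^2\ge1/\|J\|$. For Gaussian $X$, $J=\Sigma^{-1}$, so this matches the upper bound $\lambda_{\min}(\Sigma)$.

(b) Color the graph properly with $d+1$ colors, and choose a color class $\mathcal I$ with $\|z_{\mathcal I}\|^2\ge1/(d+1)$. Given $X_{\mathcal I^c}$ and $Y_t$, the coordinates in $\mathcal I$ are independent. For $t\le1$, the event $|Y_{t,j}|\le2$ has probability at least $1/2$. On it, both conditional probabilities of $X_j$ are at least $c_0e^{-4}$, so its conditional variance is at least $2c_0e^{-4}$. Extra conditioning can only reduce the expected variance of $z^TX$. Hence $\mu_t\ge c_0e^{-4}/(d+1)$ for $t\le1$. $\blacksquare$

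\subsection{Proof of Theorem~\ref{thm:lower}}

There is a $d$-wise independent law of uniform signs on $\{-1,1\}^p$ with at most $C_dp^{d}$ support points \citep{alon1986}. Under it, the design matrix $\mathbf X$ has entropy $O(n\log p)$. Suppose that $\widehat\beta$ has the stated property, and put $G=\sqrt{cn}\,\widehat\beta$. All expectations below are under $\beta=0$, where the response vector $\mathbf y$ is standard normal and independent of $\mathbf X$.

On an extended space, choose $G'\sim N(0,I_p)$ with $\Prob(G'\ne G)\to0$. The likelihood ratio of $\beta=e_j/\sqrt n$ is $L_j=\exp(\mathbf X_j^T\mathbf y/\sqrt n-1/2)$, where $\mathbf X_j$ is the $j$th column, and $\E L_j^2=e$. By the assumed property and Cauchy--Schwarz, uniformly in $j$,
\[
\E[(L_j-1)1\{G'_j>0\}]\to c_1:=\Phi(\sqrt c)-1/2>0 .
\]
Let $\mathbf y'=v\mathbf y+\sqrt{1-v^2}\,\mathbf z$, with $\mathbf z$ standard normal and independent of everything else. Let $L'_j$ be $L_j$ evaluated at $\mathbf y'$. Then $\E(L_j-L'_j)^2=2(e-e^v)$. Fix $v<1$ so that this is at most $c_1^2/4$. Uniformly in $j$,
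\begin{equation}\label{eq:corr}
\E[(L'_j-1)1\{G'_j>0\}]\ge c_1/2-o(1).
\end{equation}

Write $\mathrm I$ for mutual information. Independence of the coordinates of $G'$ and data processing give
\[
\sum_j\mathrm I(G'_j;\mathbf X,\mathbf y')\le \mathrm I(G';\mathbf X,\mathbf y')\le \mathrm I(G';\mathbf X)+\mathrm I(\mathbf y;\mathbf y'\mid\mathbf X)=O(n\log p)=o(p).
\]
So for some $j$ the mutual information tends to zero. By Pinsker's inequality, the joint law of $G'_j$ and $(\mathbf X,\mathbf y')$ then approaches the product of its marginals in total variation. The integrand in \eqref{eq:corr} has second moment at most $e$ under both laws, and mean zero under the product. Its expectation therefore tends to zero, which contradicts \eqref{eq:corr}. $\blacksquare$

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1986)]{alon1986}
N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7:567--583, 1986.

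\bibitem[Benjamini and Hochberg(1995)]{benjamini1995}
Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B}, 57:289--300, 1995.

\bibitem[Bolthausen(1982)]{bolthausen1982}
E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{The Annals of Probability}, 10:672--688, 1982.

\bibitem[Butucea et~al.(2018)]{butucea2018}
C.~Butucea, M.~Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov. Variable selection with Hamming loss. \emph{The Annals of Statistics}, 46:1837--1875, 2018.

\bibitem[Cand\`es et~al.(2018)]{candes2018}
E.~Cand\`es, Y.~Fan, L.~Janson, and J.~Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society, Series B}, 80:551--577, 2018.

\bibitem[Chen et~al.(2023)]{chen2023}
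S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Chernozhukov et~al.(2017)]{cck2017}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{The Annals of Probability}, 45:2309--2352, 2017.

\bibitem[Chernozhukov et~al.(2026)]{cckk2026}
V.~Chernozhukov, D.~Chetverikov, K.~Kato, and Y.~Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

\bibitem[Devroye et~al.(2018)]{devroye2018}
L.~Devroye, A.~Mehrabian, and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

\bibitem[El~Alaoui and Montanari(2022)]{elalaoui2022}
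A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68:7423--7426, 2022.

\bibitem[Eldan(2013)]{eldan2013}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23:532--569, 2013.

\bibitem[Eldan et~al.(2020)]{emz2020}
R.~Eldan, D.~Mikulincer, and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{The Annals of Probability}, 48:2494--2524, 2020.

\bibitem[Ho et~al.(2020)]{ho2020denoising}
J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{Advances in Neural Information Processing Systems}, 33:6840--6851, 2020.

\bibitem[Javanmard and Montanari(2018)]{javanmard2018}
A.~Javanmard and A.~Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. \emph{The Annals of Statistics}, 46:2593--2622, 2018.

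\bibitem[Jia and Rohe(2015)]{jia2015}
J.~Jia and K.~Rohe. Preconditioning the lasso for sign consistency. \emph{Electronic Journal of Statistics}, 9:1150--1172, 2015.

\bibitem[Klartag and Lehec(2024)]{klartag2024}
B.~Klartag and J.~Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324, 2024.

\bibitem[Kotelnikov et~al.(2023)]{kotelnikov2023}
A.~Kotelnikov, D.~Baranchuk, I.~Rubachev, and A.~Babenko. TabDDPM: modelling tabular data with diffusion models. In \emph{International Conference on Machine Learning}, pages 17564--17579, 2023.

\bibitem[Li and Fithian(2021)]{li2021whiteout}
X.~Li and W.~Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388, 2021.

\bibitem[Meinshausen and B\"uhlmann(2010)]{meinshausen2010}
N.~Meinshausen and P.~B\"uhlmann. Stability selection. \emph{Journal of the Royal Statistical Society, Series B}, 72:417--473, 2010.

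\bibitem[Montanari(2023)]{montanari2023}
A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

\bibitem[Nouraie and Muller(2026)]{nouraie2026}
M.~Nouraie and S.~Muller. Decorrelation before variable selection: left and right transforms and their trade-off. arXiv:2611.20420, 2026.

\bibitem[Stoker(1986)]{stoker1986}
T.~M. Stoker. Consistent estimation of scaled coefficients. \emph{Econometrica}, 54:1461--1481, 1986.

\bibitem[Tropp(2015)]{tropp2015}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015.

\bibitem[van~de Geer et~al.(2014)]{vandegeer2014}
S.~van~de Geer, P.~B\"uhlmann, Y.~Ritov, and R.~Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{The Annals of Statistics}, 42:1166--1202, 2014.

\bibitem[Wang et~al.(2025)]{wang2025}
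M.~Wang, X.~Shen, and W.~Pan. Diffusion-driven high-dimensional variable selection. arXiv:2508.13890, 2025.

\bibitem[Yang et~al.(2017)]{yang2017}
Z.~Yang, K.~Balasubramanian, and H.~Liu. High-dimensional non-Gaussian single index models via thresholded score function estimation. In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B}, 76:217--242, 2014.

\bibitem[Zhao and Yu(2006)]{zhao2006}
P.~Zhao and B.~Yu. On model selection consistency of lasso. \emph{Journal of Machine Learning Research}, 7:2541--2563, 2006.

\end{thebibliography}

\end{document}
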